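# Ideal and Mengerian Balanceable Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hypergraph is *balanceable* if the 1's of its incidence matrix can be signed to give a balanced matrix, and *TU-signable* if they can be signed to give a totally unimodular one. We prove that a balanceable hypergraph is ideal if and only if it has neither an odd cycle nor the circulant $C_5^3$ as a minor, and that it is Mengerian if and only if, in addition, it has no $Q_6$ minor. The Conforti–Cornuéjols packing conjecture and the $\tau=2$ conjecture therefore hold for balanceable hypergraphs. For TU-signable hypergraphs, the same excluded minors characterize the box-Mengerian property and the ESP (equitable subpartition) property. Special cases include paths in trees, edge covers, and the cut relaxation of the tree augmentation problem.

**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

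**Key words.** Hypergraph, balanced matrix, excluded minor, box-total dual integrality, packing, covering.

## 1 Introduction

A min-max theorem on packing and covering usually expresses an integrality property of a linear system. Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with nonempty edges, let $A$ be its $\mathcal E-V$ incidence matrix, and put
$$Q(\mathcal H)=\{x: Ax\ge \mathbf 1,\ x\ge \mathbf 0\}.$$
A *cover* is a vertex set meeting every edge. For $w\in\mathbb Z_+^V$, let $\tau(w)$ be the least weight of a cover, and let $\nu(w)$ be the largest size of a collection (multiset) of edges using each vertex $v$ at most $w(v)$ times. The hypergraph is *ideal* if $Q(\mathcal H)$ is integral, and *Mengerian* if $\nu(w)=\tau(w)$ for all $w$. It is *box-Mengerian* if the system $Ax\ge\mathbf 1$, $x\ge\mathbf 0$, $l\le x\le u$ is totally dual integral (TDI) for all rational $l$ and $u$, where entries of $u$ may be infinite.

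For a collection $\Lambda$ of edges, let $d_\Lambda(v)$ count its members containing $v$. An *equitable subpartition* of $\Lambda$ is a pair of edge collections $\Lambda_1,\Lambda_2$ with
$$|\Lambda_1|+|\Lambda_2|\ge|\Lambda|,\qquad d_{\Lambda_1}+d_{\Lambda_2}\le d_\Lambda,\qquad d_{\Lambda_1},d_{\Lambda_2}\le\lceil d_\Lambda/2\rceil .$$
If every edge collection has one, then $\mathcal H$ is called *ESP*. The notion is due to Ding and Zang [14], and Chen, Chen, and Zang proved the following.

**Theorem 1.1** [5] *Every ESP hypergraph is box-Mengerian.*

Thus ESP implies box-Mengerian, which implies Mengerian, which implies ideal. It was shown in [5], building on work of Apollonio [1], that the four properties coincide for clutters formed by the edge sets of paths in a tree. The incidence matrix of such a clutter comes from a totally unimodular matrix by forgetting signs. This suggests a general question: when the signs of a totally unimodular matrix, or even of a balanced matrix, are forgotten, what prevents the covering system from having these integrality properties?

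A $0,\pm1$ matrix is *balanced* if, in every square submatrix with two nonzeros in each row and column, the entries sum to a multiple of four. We call $\mathcal H$ *balanceable* (resp. *TU-signable*) if some 1's of $A$ can be changed to $-1$'s so that the result is balanced (resp. totally unimodular). Every TU-signable hypergraph is balanceable. Balanceable matrices were characterized by Truemper [22]; see [9] for a survey.

Given disjoint $X,Z\subseteq V$, the *minor* of $\mathcal H$ obtained by *deleting* $X$ and *contracting* $Z$ has vertex set $V-(X\cup Z)$, and its edges are the inclusionwise minimal members of $\{e-Z: e\in\mathcal E,\ e\cap X=\emptyset\}$. Minors with an empty edge are disregarded. Every minor is a *clutter*, meaning that no edge contains another. Its incidence matrix is a submatrix of $A$, so both of our classes are closed under taking minors. The ideal and the Mengerian hypergraphs are also closed under taking minors [11, 20]. We say that $\mathcal H$ has the *packing property* if $\nu(\mathbf 1)=\tau(\mathbf 1)$ in every minor.

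Let $C_n^r$ be the clutter on $\mathbb Z_n$ whose edges are the sets of $r$ consecutive elements. For odd $n\ge3$, we call $C_n^2$ an *odd cycle*. Let $Q_6$ be the clutter with edges
$$\{u_1,c_2,c_3\},\quad \{c_1,u_2,c_3\},\quad \{c_1,c_2,u_3\},\quad \{u_1,u_2,u_3\}.$$
Our results are as follows.

**Theorem 1.2** *A balanceable hypergraph is ideal if and only if it has neither an odd cycle nor $C_5^3$ as a minor.*

**Theorem 1.3** *For a balanceable hypergraph $\mathcal H$, the following are equivalent:*

*(i) no minor of $\mathcal H$ is an odd cycle, $C_5^3$, or $Q_6$;*

*(ii) $\mathcal H$ is ideal and has no $Q_6$ minor;*

*(iii) $\mathcal H$ has the packing property; and*

*(iv) $\mathcal H$ is Mengerian.*

**Theorem 1.4** *For a TU-signable hypergraph $\mathcal H$, the following are equivalent:*

*(i) no minor of $\mathcal H$ is an odd cycle, $C_5^3$, or $Q_6$;*

*(ii) $\mathcal H$ is Mengerian;*

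*(iii) $\mathcal H$ is box-Mengerian; and*

*(iv) $\mathcal H$ is ESP.*

All the excluded minors are TU-signable, so none can be dropped. An example in Section 3 shows that Theorem 1.4 fails for balanceable hypergraphs in general.

Conforti and Cornuéjols [7] conjectured that every hypergraph with the packing property is Mengerian. The stronger $\tau=2$ conjecture of Cornuéjols, Guenin, and Margot [12] states that an ideal clutter which is minor-minimal without the packing property has a cover of size two. Theorem 1.3 proves both for balanceable hypergraphs. Its condition (ii) parallels Seymour's theorem [20] that a binary clutter is Mengerian exactly when it has no $Q_6$ minor.

The closest earlier results concern subclasses. Paths in trees were treated in [1, 5] and edge covers by Ding, Feng, and Zang [13]. Apollonio and Caramia [2] characterized the Mengerian *quasi-graphical* clutters, which form a proper subclass of the balanceable ones. Recognizing these properties is already co-NP-complete for edge covers [13].

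Theorem 1.4 also gives a converse of Theorem 1.1 for TU-signable hypergraphs. Ding, Zang, and Zhao [15] conjectured the analogous converse for box-perfect graphs, while Lancini and Pisanu [17] showed that it fails for general linear systems. We do not settle this converse, or the two conjectures above, for arbitrary hypergraphs.

Section 2 contains the proofs. For Theorem 1.2 we combine Lehman's theorem with the decomposition theorem for balanceable matrices. The plan of excluding each decomposition from a minimal obstruction is borrowed from the theory of perfect graphs, as in Chvátal's star-cutset lemma [6]. For the other two theorems we show that, in an ideal balanceable hypergraph with no $Q_6$ minor, the constraints tight at a positive point form a balanced matrix. Section 3 gives applications.

## 2 Proofs

The *incidence graph* of a hypergraph is the bipartite graph whose *nodes* are its vertices and edges, with a *link* between $v$ and $e$ whenever $v\in e$. The *length* of a cycle in this graph is the number of hypergraph edges on it. A *hole* is a chordless cycle. A *square* is a cycle of length two, which is necessarily a hole, and a *triangle* is a hole of length three. A $0,1$ matrix is balanced exactly when its incidence graph has no hole of odd length. We write $x(S)$ for $\sum_{v\in S}x(v)$.

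Fix a balanced signing of a balanceable hypergraph, and let the *sign* of a cycle be the product of the signs of its links. If a hole has length $m$ and $p$ negative links, then its entries sum to $2m-2p$. Hence
$$\text{a hole is negative if and only if its length is odd.}\tag{2.1}$$
By a *sum* of cycles we mean the symmetric difference of their link sets. Signs multiply under sums, and squares are positive.

**Lemma 2.1** *The following hold in a balanceable hypergraph.*

*(i) The nodes of a negative cycle include the nodes of an odd hole.*

*(ii) No vertex lies in all three edges of a triangle, and no edge contains all three vertices of a triangle.*

*(iii) Let $g_1\,c\,g_2\,c'\,g_3\,c''$ be a triangle. An edge containing $c$ but neither $c'$ nor $c''$ cannot meet both $g_1-(g_2\cup g_3)$ and $g_2-(g_1\cup g_3)$.*

*(iv) If three edges pairwise intersect exactly in $\{v\}$, then no edge avoiding $v$ meets all three.*

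**Proof.** A chord expresses a negative cycle as the sum of two shorter cycles, one of which is negative. Repeating this gives (i).

In either situation of (ii), the triangle would be a sum of three squares, contrary to (2.1).

Suppose that an edge $e$ violates (iii) and meets the two sets in $a$ and $b$, respectively. Then $g_1\,a\,e\,b\,g_2\,c'\,g_3\,c''$ is a hole of length four. It is the sum of the triangle and the squares $g_1\,a\,e\,c$ and $g_2\,b\,e\,c$, so it is negative, a contradiction.

In (iv), call the three edges $g_1,g_2,g_3$, and suppose that an edge $f$ avoiding $v$ contains $a_i\in g_i$ for each $i$. The three triangles $v\,g_i\,a_i\,f\,a_j\,g_j$ are negative but have empty sum, which is impossible. ∎

### 2.1 Ideal hypergraphs

A clutter is *minimally nonideal* if it is not ideal but all its proper minors are. For $n\ge3$, let $\Delta_n$ be the clutter with edges $\{1,2\},\{1,3\},\dots,\{1,n\}$ and $\{2,\dots,n\}$. Let $J$ denote the all-one matrix. We use Lehman's theorem together with a result of Bridges and Ryser; see also [11, Chapter 4].

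**Theorem 2.2** [3, 18] *Let $\mathcal H$ be a minimally nonideal clutter on $n$ vertices, other than $\Delta_n$. Let $r$ and $s$ be the least sizes of an edge and of a cover. Then there are exactly $n$ edges of size $r$ and exactly $n$ covers of size $s$. Each vertex is in $r$ of these edges and in $s$ of these covers. With a suitable order of the rows, their incidence matrices $Y$ and $B$ satisfy*
$$YB^T=B^TY=J+dI,\qquad\text{where } d=rs-n\ge1 .$$

We also need three kinds of decomposition of a connected bipartite graph $G$.

- A *double star cutset* is a node set $S$ such that $G-S$ is disconnected and $\{p,q\}\subseteq S\subseteq N(p)\cup N(q)$ for some adjacent nodes $p,q$.
- A *2-join* is a partition $(X_1,X_2)$ of the nodes with $|X_i|\ge3$, together with disjoint nonempty sets $A_i,D_i\subseteq X_i$ joined by a path in $G[X_i]$, for $i=1,2$. The links between $X_1$ and $X_2$ must be exactly the pairs in $A_1\times A_2$ and $D_1\times D_2$.
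- A *6-join* is a partition $(X_1,X_2)$ of the nodes with $|X_i|\ge4$, together with disjoint nonempty sets $A_1,A_3,A_5\subseteq X_1$ and $A_2,A_4,A_6\subseteq X_2$. The links between $X_1$ and $X_2$ must be exactly the pairs in the sets $A_i\times A_{i+1}$, with indices modulo six.

The next statement is the minimum-degree-three case of the decomposition theorem of Conforti, Cornuéjols, Kapoor, and Vušković [8], combined with the earlier decompositions of Conforti and Rao [10] and Yannakakis [23]; see [9]. Those papers use extended star cutsets, which give double star cutsets when the minimum degree is at least three. The exceptional graph is called $R_{10}$ in [8].

**Theorem 2.3** [8, 10, 23] *Let $G$ be the incidence graph of a balanceable hypergraph. If $G$ is connected and has minimum degree at least three, then $G$ is the incidence graph of $C_5^3$, or it has a double star cutset, a 2-join, or a 6-join.*

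**Proof of Theorem 1.2.** The vector $\frac12\mathbf 1$ is a vertex of the covering polyhedron of an odd cycle, and $\frac13\mathbf 1$ is a vertex of $Q(C_5^3)$. This proves necessity.

For sufficiency, let $\mathcal H$ be a balanceable minimally nonideal clutter. We must show that it is an odd cycle or $C_5^3$. Lemma 2.1(iv) excludes $\Delta_n$ for $n\ge4$, and $\Delta_3=C_3^2$. So we may assume that Theorem 2.2 applies.

Call the edges of size $r$ the *core edges*. For a core edge $g$, call the corresponding cover $B_g$ its *mate*. Then $|B_g\cap g|=d+1$, and $B_g$ meets every other core edge exactly once. In particular, $r,s\ge d+1\ge2$. For a vertex $v$, put
$$\mathcal P_v=\{g: v\in B_g\}.$$
This set of $s$ core edges covers $v$ exactly $d+1$ times and every other vertex exactly once.

The matrices $Y$ and $B$ are nonsingular. In particular, the only solution of $Y^Tz=\mathbf 1$ is $\frac1r\mathbf 1$, so

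(1) No set of core edges partitions $V$.

We first deal with two extreme cases.

(2) If $r=2$, then $\mathcal H$ is an odd cycle.

The core edges form a 2-regular graph with nonsingular incidence matrix, so its components are odd cycles. A mate is a cover, and hence contains an edge of each component. Since it contains only one core edge, the core is a single odd cycle through all vertices.

Suppose that $\mathcal H$ has another edge $f$. Then $|f|\ge3$, and the vertices of $f$ divide the core into paths. Each path forms a hole with $f$, and the sum of these holes is the odd hole formed by the core. So one of the paths has an even number $\ell$ of core edges. Let $S$ be its vertex set.

We claim that every edge $f'\subseteq S\cup f$ has at least two vertices in $S$. This is clear for $f'=f$. Otherwise $f'\not\subseteq f$, so $f'$ contains an interior vertex $a$ of the path. Suppose that $f'\cap S=\{a\}$. Then $f'$ also contains a vertex $b\in f-S$. The two parts of the path on either side of $a$ form holes with $f',b,f$, of lengths $i+2$ and $\ell-i+2$ for some $i$. These holes have the same sign, yet their sum is the odd hole formed by the path and $f$. This contradiction proves the claim.

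Delete $V-(S\cup f)$ and contract the nonempty set $f-S$. The resulting proper minor contains a spanning odd cycle, and all its edges have size at least two. Thus $\frac12\mathbf 1$ is a vertex of its covering polyhedron, contrary to the minimality of $\mathcal H$. This proves (2).

From now on assume that $r\ge3$.

(3) If $s=d+1$, then $\mathcal H$ is $C_5^3$.

Here $B_g\subseteq g$ for every core edge $g$, so any two core edges meet. Also, the $s$ members of $\mathcal P_v$ pairwise intersect exactly in $\{v\}$. Since $n=s(r-1)+1>r$, some core edge avoids $v$. Lemma 2.1(iv) therefore gives $s=2$, so $d=1$ and $n=2r-1$.

As in (2), with edges and mates interchanged, the mates form a single odd cycle. A core edge is determined by its mate, because it contains both ends of that mate and exactly one end of every other mate. Label $V$ by $\mathbb Z_n$ so that the mates are the pairs $\{i,i+r-1\}$. The core edges are then the cyclic intervals $[i,i+r-1]$.

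If $r\ge4$, take
$$g_1=[0,r-1],\qquad g_2=[3,r+2],\qquad g_3=[r+1,2r],\qquad e=[1,r].$$
Then $g_1\,3\,g_2\,(r+2)\,g_3\,0$ is a triangle, and $3$ is its only vertex in $e$. But $e$ also contains $2\in g_1-(g_2\cup g_3)$ and $r\in g_2-(g_1\cup g_3)$, contrary to Lemma 2.1(iii). Hence $r=3$ and the core is $C_5^3$. Every set of at least four vertices contains a core edge, so there are no other edges. This proves (3).

It remains to exclude $s\ge d+2$. Assume this inequality, and let $G$ be the incidence graph of the core. For a core edge $g$, let $K_g$ be the subgraph of $G$ induced by $V-g$ and the core edges disjoint from $g$.

(4) $K_g$ is connected.

The set $B_g-g$ is nonempty. For each $u$ in this set we have $g\in\mathcal P_u$, and the other members of $\mathcal P_u$ are disjoint from $g$ and cover $V-g$. So every component of $K_g$ contains a core edge, and therefore a vertex of $B_g$.

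Suppose that $u,v\in B_g$ lie in different components. Replace the members of $\mathcal P_u$ in the component of $u$ by the members of $\mathcal P_v$ in that component. The result partitions $V$, contrary to (1). This proves (4).

(5) $G$ is connected and has no double star cutset.

Every core edge other than $g$ has a vertex outside $g$, and every vertex of $g$ lies in another core edge. So $G$ is connected by (4).

Let $a\in g$, and let $\{g,a\}\subseteq S\subseteq N(g)\cup N(a)$. Then $S$ is disjoint from $K_g$, and every core edge outside $S$ has a neighbor in $K_g$. A vertex $b\in g-S$ lies in a core edge avoiding $a$, since the columns of $Y$ are distinct and have equal sums. That edge is outside $S$. Hence $G-S$ is connected, proving (5).

(6) $G$ has no 6-join.

Suppose that it has one. By symmetry, $A_1,A_3,A_5$ consist of core edges. Let $g\in A_1$. Every member of $A_1\cup A_3\cup A_5$ meets $g$, so $K_g$ has no link between $X_1$ and $X_2$. Since $K_g$ contains $A_4$, it lies in $X_2$ by (4). Thus every vertex in $X_1$ belongs to $g$.

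The same holds for edges chosen from $A_3$ and $A_5$. These three edges lie on a triangle, so Lemma 2.1(ii) shows that $X_1$ contains no vertex. Consequently $X_1=A_1\cup A_3\cup A_5$. Each of these three sets is a singleton, because core edges are distinct. This contradicts $|X_1|\ge4$ and proves (6).

(7) $G$ has no 2-join.

Suppose that it has one. Let $V_i$ and $R_i$ be the sets of vertices and core edges in $X_i$. All four sets are nonempty, since $G[X_i]$ contains a link. By Theorem 2.2,
$$dY^{-1}=B^T-\tfrac1rJ.$$
Let $\Pi_R$ and $\Pi_V$ be the diagonal $0,1$ matrices selecting $R_1$ and $V_1$. The matrix $\Pi_RY-Y\Pi_V$ has rank two, and hence so does
$$Y^{-1}(\Pi_RY-Y\Pi_V)Y^{-1}=Y^{-1}\Pi_R-\Pi_VY^{-1}.$$
Therefore the ranks of the $V_2\times R_1$ and $V_1\times R_2$ blocks of $Y^{-1}$ sum to two. No entry of $Y^{-1}$ is zero, so both blocks have rank one.

The entries $1-1/r$ and $-1/r$ of $dY^{-1}$ have different absolute values. So if two rows of one block differ, proportionality forces them to be constant, and then all rows of that block are constant. It follows that, for $\{i,j\}=\{1,2\}$, one of the following holds:

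(a) each mate of an edge in $R_i$ contains $V_j$ or is disjoint from $V_j$;

(b) the mates of the edges in $R_i$ all have the same intersection with $V_j$.

Call a node of $X_i$ *inner* if it is outside $A_i\cup D_i$. We claim that $X_j$ cannot have an inner edge $f$ while $X_i$ has an inner vertex $u$. Indeed, each mate of an edge in $R_i$ meets $f\subseteq V_j$ exactly once, so (a) fails. By (b), some $v\in f$ satisfies $R_i\subseteq\mathcal P_v$. Then $\mathcal P_v$ covers $u$ exactly $r$ times, a contradiction.

The claim excludes the case in which $A_1$ and $D_1$ both consist of edges or both consist of vertices. So we may assume that
$$A_1\subseteq R_1,\qquad A_2\subseteq V_2,\qquad D_1\subseteq V_1,\qquad D_2\subseteq R_2 .$$
Each of these four sets contains a node with a neighbor on its own side of the 2-join. Since $G$ is $r$-regular, each of the four sets has size at most $r-1$. Hence every inner node has an inner neighbor. By the claim, one side has no inner nodes, say $V_2=A_2$ and $R_2=D_2$.

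We have $|V_2|\ge2$. Otherwise the edges in $R_2$, being of equal size, would coincide, and $|X_2|$ would be two.

Suppose that some $v\in V_2$ lies in the mate of an edge in $R_1$. If (a) holds for $i=1$, that mate meets every edge in $A_1$ at least twice. If (b) holds, then $A_1\subseteq\mathcal P_v$, while every member of $A_1$ contains $V_2-\{v\}$. In both cases $|A_1|=1$. Every vertex of $V_2$ then lies in $r-1$ edges of $R_2$, and so in all of them. This gives two equal columns of $Y$, a contradiction.

Thus $\mathcal P_v\subseteq R_2$ for $v\in V_2$. But then $\mathcal P_v$ covers each vertex of $D_1$ exactly $s\ge2$ times. This contradiction proves (7).

By (5)–(7) and Theorem 2.3, we have $n=5$ and $r=3$. Then $3s=5+d$, which is incompatible with $s\ge d+2$. ∎

### 2.2 Mengerian and box-Mengerian hypergraphs

Call a family $\mathcal T$ of edges *tight* if there is a point $x\in Q(\mathcal H)$, positive in every coordinate, such that $x(e)=1$ for all $e\in\mathcal T$. Members of a tight family are inclusionwise minimal edges. We call a cycle of the incidence graph *tight* if its edges form a tight family.

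**Lemma 2.4** *An ideal balanceable hypergraph with a tight odd hole has a $Q_6$ minor.*

**Proof.** Among the minors having a tight odd hole, choose one with the fewest vertices and call it $\mathcal H=(V,\mathcal E)$. It is an ideal balanceable clutter, and we show that it is $Q_6$. Let $g_1,\dots,g_k$ be the edges of a shortest tight odd hole, in cyclic order, with indices modulo $k$.

(1) Every tight negative cycle has length at least $k$, and its edges cover $V$.

The first assertion follows from Lemma 2.1(i). If the second failed, deleting the uncovered vertices would give a smaller minor with a tight odd hole.

(2) Every vertex lies in exactly one $g_i$ or in exactly two consecutive ones.

Every vertex lies in some $g_i$ by (1). A vertex in two nonconsecutive edges would express the hole as the sum of two shorter tight cycles, one of them negative. This is impossible by (1). When $k=3$, Lemma 2.1(ii) also excludes a vertex in all three edges. So (2) holds.

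Put $C_i=g_i\cap g_{i+1}$ and $U_i=g_i-(C_{i-1}\cup C_i)$. Any choice of vertices $c_i\in C_i$ gives an odd hole $g_1\,c_1\,g_2\,c_2\cdots g_k\,c_k$.

(3) For every such choice, some edge $e$ contains at most one $c_i$ and makes $\{g_1,\dots,g_k,e\}$ tight.

Let $x$ witness that $\{g_1,\dots,g_k\}$ is tight. Let $y$ be $1/2$ on the $c_i$ and zero elsewhere. If $y$ belonged to $Q(\mathcal H)$, it would be a fractional vertex. So the segment from $x$ to $y$ has a last point $x'\ne y$ in $Q(\mathcal H)$. This point is positive, and $x'(g_i)=1$ for all $i$. Moreover, some edge $e$ satisfies $x'(e)=1$ and $y(e)<1$. This proves (3).

(4) If $k=3$, then $\mathcal H$ is $Q_6$.

For this step only, label the vertices of the triangle so that $c_i\notin g_i$. Since $\mathcal H$ is ideal and the $g_i$ cover $V$, the point $x$ is a convex combination of incidence vectors of covers meeting each $g_i$ exactly once. As $x(c_i)>0$, one of these covers contains $c_i$. It has the form $\{c_i,u_i\}$ with $u_i\in U_i$.

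Contract all vertices outside $W=\{c_1,c_2,c_3,u_1,u_2,u_3\}$. Every edge meets the three disjoint pairs $\{c_i,u_i\}$, so the vector $\frac13\mathbf 1$ shows that the triangle remains tight. By minimality, $V=W$.

No edge contains all three $c_i$, by Lemma 2.1(ii). An edge containing exactly two of them contains, and hence equals, some $g_i$. An edge containing exactly one, say $c_1$, contains $u_2$ and $u_3$, contrary to Lemma 2.1(iii). The only remaining possible edge is $\{u_1,u_2,u_3\}$, and it is present by (3). This proves (4).

We now assume that $k\ge5$ and seek a contradiction. Let $\mathcal S$ be the set of edges $e$ such that $\{g_1,\dots,g_k,e\}$ is tight and at most one of the sets $C_i$ is contained in $e$. Call two vertices *distant* if no $g_i$ contains both.

(5) Let $a,b$ be distant vertices of an edge $e\in\mathcal S$. Up to interchanging $a,b$ and rotating or reflecting the indices, one of the following holds:

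(A) $a\in U_1$, $b\in C_2$, and $C_1\subseteq e$;

(B) $a\in U_1$, $b\in U_3$, and $U_2\subseteq e$.

Let $p$ be the number of the vertices $a,b$ that lie in $\bigcup_iU_i$. Choose the $c_i$ to include whichever of $a,b$ lie in $\bigcup_iC_i$. The path $a\,e\,b$ can be closed along the hole in two ways. The two resulting cycles have the hole as their sum, and their lengths add up to $k+p+2$. The negative one has length at least $k$ by (1), so the positive one has length at most $p+2$. It has length at least three because $a,b$ are distant. In particular, $p\ge1$.

Suppose that the positive cycle has length four. Then $p=2$, and we may take $a\in U_1$ and $b\in U_3$. The edges of the negative cycle are $e$ and the $g_i$ with $i\ne2$. They cover $V$ by (1), which gives (B).

Otherwise we may write the positive cycle as $e\,a\,g_1\,c_1\,g_2\,b$. Replacing $c_1$ by any other $c\in C_1$ adds a square and so preserves the sign. A positive cycle of length three has a chord, and the only possible chord joins $e$ to the chosen vertex of $C_1$. Thus $C_1\subseteq e$.

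If $p=1$, we obtain (A). If $p=2$, choose $c_2,\dots,c_k$ outside $e$, as the definition of $\mathcal S$ allows. The negative cycle then becomes a negative hole of even length $k+1$, contrary to (2.1). This proves (5).

(6) Alternative (B) never occurs.

Suppose that it does. By (5), $e$ cannot meet both $U_1$ and $U_2$, so $U_2=\emptyset$. If $e$ meets $C_1$, then (5), applied with $b$, gives $C_2\subseteq e$. Applying (5) with $a$ then gives $C_1\subseteq e$, contrary to $e\in\mathcal S$. Symmetrically, $e$ misses $C_2$. So $e\cap g_2=\emptyset$.

Let $z\in e-(g_1\cup g_3)$. Applying (5) to $a,z$ and to $b,z$ gives
$$z\in(C_{k-1}\cup U_{k-1})\cap(C_4\cup U_5).$$
As $k$ is odd, this forces $k=5$ and $z\in C_4$. But then (5) puts both $C_5$ and $C_3$ inside $e$. Hence no such $z$ exists.

Thus $e$ and $g_2$ are disjoint subsets of $g_1\cup g_3$. Some positive vector gives weight one to each of $e,g_1,g_2,g_3$, so $e\cup g_2=g_1\cup g_3$. It follows that $C_k\cup C_3\subseteq e$, again contrary to $e\in\mathcal S$. This proves (6).

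(7) Up to rotation and reflection, each $e\in\mathcal S$ satisfies
$$C_1\subseteq e\subseteq U_1\cup C_1\cup C_2,\qquad e\cap U_1\ne\emptyset,\qquad \emptyset\ne e\cap C_2\ne C_2 .$$

The edge $e$ differs from every $g_i$, and so is contained in none of them. Pairwise intersecting singletons and consecutive pairs in $\mathbb Z_k$ have a common element when $k\ge5$. By (2), $e$ therefore has two distant vertices $a,b$, and we may assume (A).

A vertex of $e-g_1$ is distant from $a$, so it lies in $C_2$ or $C_{k-1}$ by (5) and (6). The second possibility would give $C_k\subseteq e$ as well as $C_1\subseteq e$. A vertex of $e\cap C_k$ would form a distant pair with $b$ that (5) does not allow. Finally, $C_2\not\subseteq e$ since $e\in\mathcal S$. This proves (7).

Now choose each $c_i\in C_i$ to lie in as many members of $\mathcal S$ as possible. By (3), some $e\in\mathcal S$ contains at most one of these vertices. Label the hole as in (7), and take $a\in e\cap U_1$ and $b\in e\cap C_2$. Since $c_1\in e$, we have $c_2\notin e$. By the choice of $c_2$, some $e'\in\mathcal S$ contains $c_2$ but not $b$. Applying (7) to $e'$ leaves two cases.

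In the first case $C_1\subseteq e'$. Then $e\,b\,g_3\,c_2\,e'\,c_1$ is a triangle whose vertices all belong to $g_2$, contrary to Lemma 2.1(ii).

In the second case $C_3\subseteq e'\subseteq C_2\cup C_3\cup U_4$. Then
$$g_1\,a\,e\,b\,g_2\,c_2\,e'\,c_3\,g_4\,c_4\cdots g_k\,c_k$$
is a hole of even length $k+1$. It is the sum of the odd hole $g_1\,c_1\cdots g_k\,c_k$ and the three squares
$$g_1\,a\,e\,c_1,\qquad e\,b\,g_2\,c_1,\qquad g_3\,c_2\,e'\,c_3 .$$
So it is negative, contrary to (2.1). Hence $k=3$, and (4) completes the proof. ∎

Let $\chi^v$ be the unit vector of a vertex $v$. Call $w\in\mathbb Z_+^V$ *critical* if $\tau(w-\chi^v)<\tau(w)$ whenever $w(v)>0$.

**Lemma 2.5** *Let $\mathcal H$ be ideal and let $w$ be critical. Then the support of any optimal solution of $\max\{\mathbf 1^Ty: A^Ty\le w,\ y\ge\mathbf 0\}$ is tight.*

**Proof.** Each vertex of positive weight lies in a cover of minimum weight. Average the incidence vectors of all such covers, and reset the coordinates of weight zero to one. This gives a positive point $x\in Q(\mathcal H)$ with $w^Tx=\tau(w)$. Since $\mathcal H$ is ideal, $x$ minimizes $w^Tx$ over $Q(\mathcal H)$. The assertion follows by complementary slackness. ∎

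**Proof of Theorem 1.3.** Minors of a Mengerian hypergraph are Mengerian, so (iv) implies (iii). Each clutter listed in (i) has $\nu(\mathbf 1)<\tau(\mathbf 1)$, so (iii) implies (i). Theorem 1.2 shows that (i) implies (ii).

Assume (ii), and suppose that $\nu(w)<\tau(w)$ with $w(V)$ as small as possible. Then $w$ is critical. Let $y$ be an optimal solution of the program in Lemma 2.5. Its value is $\tau(w)$, as $\mathcal H$ is ideal. By Lemmas 2.4 and 2.5, the edges in its support have a balanced incidence matrix. A hypergraph with a balanced incidence matrix is Mengerian, by a theorem of Fulkerson, Hoffman, and Oppenheim [16]. These edges therefore admit an integral packing of size at least $\mathbf 1^Ty=\tau(w)$, a contradiction. ∎

**Proof of Theorem 1.4.** By Theorems 1.1 and 1.3, it suffices to show that (ii) implies (iv). Let $\mathcal H$ be Mengerian and let $\Lambda$ be an edge collection. Following [5], choose a collection $\Omega$ with $d_\Omega\le d_\Lambda$ so that $|\Omega|$ is maximum and, subject to this, $d_\Omega(V)$ is minimum. Then $|\Omega|\ge|\Lambda|$.

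Put $w=d_\Omega$. The choice of $\Omega$ gives $\nu(w)=|\Omega|$, and $\nu(w-\chi^v)<|\Omega|$ whenever $w(v)>0$. As $\mathcal H$ is Mengerian, $w$ is critical and the multiplicity vector of $\Omega$ is optimal in Lemma 2.5. By Lemmas 2.4 and 2.1(i), the incidence graph of the distinct edges of $\Omega$ has no negative cycle under any balanced signing of $A$.

Apply this to a totally unimodular signing. Multiply rows and columns by $-1$ so that all links of a maximal spanning forest of this incidence graph become positive. Since every cycle is positive, all its other links become positive too. Thus the unsigned incidence matrix of $\Omega$ is totally unimodular.

By Ghouila-Houri's theorem [19, Theorem 19.3], $\Omega$ can be partitioned into $\Lambda_1,\Lambda_2$ with $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\le1$ for every $v$. This is an equitable subpartition of $\Lambda$. ∎

## 3 Applications

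### 3.1 Regular matroids

Let $M$ be a regular matroid without loops and let $V$ be a base. For each element outside $V$, take as an edge the part of its fundamental circuit that lies in $V$. A totally unimodular representation of $M$ shows that this hypergraph is TU-signable, and every TU-signable hypergraph arises in this way. Theorems 1.2 and 1.4 thus determine the integrality properties of all such systems of fundamental circuits.

Odd cycles and $Q_6$ are TU-signable because their matrices can be signed to give incidence matrices of digraphs. The clutter $C_5^3$ arises from the regular matroid $R_{10}$, which is neither graphic nor cographic [21]. The clutter $Q_6$ arises from $M^*(K_5)$, which is cographic but not graphic. Taking a submatrix of $A$ corresponds to taking a minor of $M$. Consequently:

**Lemma 3.1** *If $M$ is graphic or cographic, then its hypergraph has no $C_5^3$ minor. If $M$ is graphic, then its hypergraph has no $Q_6$ minor either.* ∎

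The graphic case consists of edge sets of paths in a tree. For these, Theorems 1.2 and 1.4 show that being ideal, Mengerian, box-Mengerian, or ESP is equivalent to having no odd cycle minor. This recovers the equivalence of the four properties proved in [1, 5].

### 3.2 Tree augmentation and edge covers

Let $T$ be a spanning tree of a 2-edge-connected graph, and let $V$ be the set of graph edges outside $T$. For each edge $t$ of $T$, let $\delta(t)$ consist of the members of $V$ joining the two components of $T-t$. The tree augmentation problem asks for a cheapest subset of $V$ whose addition makes $T$ 2-edge-connected. Its cut relaxation is
$$x(\delta(t))\ge1\quad(t\in E(T)),\qquad x\ge\mathbf 0.\tag{3.1}$$
Let $\mathcal H_T$ be the hypergraph with edges $\delta(t)$. This is the cographic case of Section 3.1, so Lemma 3.1 and our theorems give the following.

**Corollary 3.2** *System (3.1) defines an integral polyhedron if and only if $\mathcal H_T$ has no odd cycle minor. Moreover, the following are equivalent:*

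*(i) $\mathcal H_T$ has neither an odd cycle nor $Q_6$ as a minor;*

*(ii) system (3.1) is TDI;*

*(iii) system (3.1) is box-TDI; and*

*(iv) $\mathcal H_T$ is ESP.* ∎

When $T$ is a star and all members of $V$ join leaves, (3.1) is the fractional edge cover system of a graph. In that case the corollary gives an excluded-minor form of the characterizations of Ding, Feng, and Zang [13].

### 3.3 The role of total unimodularity

Consider the hypergraph with edges
$$\{t,a_1,u_1\},\quad \{t,a_2,u_2\},\quad \{t,a_3,u_3\},\quad \{t,a_1,a_2,a_3\}.$$
Its incidence matrix was used by Cameron [4] for the corresponding packing system. A hole of length at least three must avoid $t$, and removing $t$ turns the incidence graph into a tree. So the matrix is balanced and the hypergraph is Mengerian.

Impose the bounds $x(u_i)\le\frac12$, and minimize $2x(t)+x(a_1)+x(a_2)+x(a_3)$. Adding the four covering constraints shows that the value is at least $\frac54$. Equality is attained by $x(t)=x(a_i)=\frac14$ and $x(u_i)=\frac12$. An integral dual solution would have a half-integral value, so the hypergraph is not box-Mengerian. Hence "TU-signable" cannot be replaced by "balanceable" in Theorem 1.4.
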